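# Double descent and asymptotic optimality of kernel combined classifiers for large ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel combined classifier of Mojirsheibani and Kong smooths the votes of $M$ classifiers in Hamming distance, with a bandwidth that minimizes the resubstitution error on $\ell$ observations. It is known to be asymptotically optimal when vote patterns recur many times, which in general requires $\ell$ to be exponential in $M$. We show that, with ties broken toward the largest bandwidth, it can also be optimal for far smaller samples, where it interpolates noisy labels. In a latent class model we find its exact phase diagram in $(\log\ell)/M$. For the Gaussian and exponential kernels, the small-sample and large-sample optimal ranges are separated by a window in which every minimizer of the resubstitution error fails. A change of kernel removes this window. For that kernel we give a necessary and sufficient condition for optimality, valid for a broad class of ensembles and every growth rate of $M$.

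**Keywords:** Combined classifier, Hamming distance, resubstitution, benign overfitting, double descent.

## 1 Introduction

Suppose that $M$ classifiers have been trained and that $\ell$ further labelled observations are available for combining them. The best combination predicts the more probable class given the $M$ votes. Mojirsheibani (1999) and Balakrishnan and Mojirsheibani (2015) estimated it by a majority among the observations whose votes match those of the new point exactly. Matches become scarce as $M$ grows, so other methods allow partial agreement; see Mojirsheibani (2000), Cholaquidis et al. (2016), Mojirsheibani and Pouliot (2021) and, for regression, Biau et al. (2016).

Our starting point is the rule of Mojirsheibani and Kong (2016). It weights observations by a kernel of the Hamming distance between vote vectors, and chooses the bandwidth by minimizing the resubstitution error. They proved it asymptotically optimal when the number of exact matches tends to infinity. They also derived the guideline that the sample size should be of order $e^M$, and suggested that much less usually suffices.

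Without assumptions on the votes, no rule can manage with $o(2^M)$ observations, since the class of all combinations has VC dimension $2^M$ (Devroye et al. 1996, Ch. 14). The real question is whether the rule can exploit structure when there are no matches, which is the purpose of the kernel. There is reason for doubt. Resubstitution selects bandwidths well for discrete covariates but typically undersmooths for continuous ones (Devroye et al. 1996, Ch. 25). In the absence of matches it forces the rule to reproduce every noisy label.

We show that the rule can nevertheless be optimal, even when $M$ is much larger than $\ell$. However, its error is not monotone in $\ell$. With the Gaussian kernel, for example, and independent classifiers that err on a latent state with probability $0.47$, it is optimal for $\ell\le e^{0.45M}$ and for $\ell\ge e^{0.70M}$. For $e^{0.46M}\le\ell\le e^{0.69M}$ it fails, however ties between bandwidths are broken. Replacing the kernel by $\exp\{-\log^2(1+t)\}$ makes it optimal along every sequence $\ell,M\to\infty$.

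Earlier consistent interpolating local averages use singular kernels; see Devroye et al. (1998), Belkin et al. (2018) and Barzilai et al. (2025). Our kernels are bounded and fixed, and the training error itself selects the bandwidth. The idea that a smooth kernel can behave like a spike plus a smooth part comes from work on ridgeless regression (Liang and Rakhlin 2020; Haas et al. 2023). The term double descent is from Belkin et al. (2019). The transition between averaging over many points and domination by a few is that of the random energy model of Derrida (1981). Biroli and Mézard (2024) studied it for kernel density estimates with a prescribed bandwidth. Lucibello and Mézard (2024) studied it for associative memories, where typical and extreme patterns also have different thresholds. What is new here is the determination of the resubstitution bandwidth, its position relative to that transition, and the resulting classification error.

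Section 2.1 states the results, the main ones being Theorems 2 and 3. Section 2.2 works out examples. The proofs are collected in Section 3.

## 2 The kernel combined classifier for large ensembles

### 2.1 Methodology

Let $(\mathbf X,Y)$ be a random pair with $Y\in\{0,1\}$, and put $\eta(\mathbf X)=P\{Y=1|\mathbf X\}$. The individual classifiers are trained on a separate sample, on which we condition. Any randomness they use in predicting is regarded as part of $\mathbf X$. Their votes form the vector $\mathbf V=\boldsymbol\psi(\mathbf X)\in\{0,1\}^M$. With $\bar\eta(\mathbf v)=P\{Y=1|\mathbf V=\mathbf v\}$, the optimal combination is $\phi^*=I\{\bar\eta>1/2\}$. It is at least as good as every individual classifier.

We observe independent copies $(\mathbf X_i,Y_i)$, $1\le i\le\ell$, with votes $\mathbf V_i$, and write $y_i=2Y_i-1$. Throughout, $\ell\to\infty$ and $M=M_\ell\to\infty$, and the distribution may depend on $\ell$. "With high probability" means with probability tending to one.

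Let $d$ be the Hamming distance. Let $K$ be non-increasing with $K(0)=1$ and $\lim_{t\to\infty}K(t)=0$. The rule of Mojirsheibani and Kong (2016) is

$$\phi_h(\mathbf v)=I\{F_h(\mathbf v)>0\},\qquad F_h(\mathbf v)=\sum_{i=1}^\ell y_i\,K\big(d(\mathbf v,\mathbf V_i)/h\big),\tag{1}$$

where $F_0(\mathbf v)=\sum_iy_iI\{\mathbf V_i=\mathbf v\}$. We call $h$ a *minimizer* if it minimizes the resubstitution error

$$\frac1\ell\sum_{i=1}^\ell I\{\phi_h(\mathbf V_i)\ne Y_i\}\tag{2}$$

over $[0,\bar h]$. The upper limit $\bar h=M/\log\log\ell$ excludes bandwidths comparable to the diameter of the cube. There are usually many minimizers. We write $\hat h$ for a measurable choice of minimizer that is at least $1-1/\ell$ times their supremum.

Let $N=\sum_iI\{\mathbf V_i=\mathbf V\}$ be the number of exact matches. The excess error of a data-dependent bandwidth $h$ is

$$\mathcal E(h)=P\{\phi_h(\mathbf V)\ne Y\}-P\{\phi^*(\mathbf V)\ne Y\}=E\big[|2\bar\eta(\mathbf V)-1|\,I\{\phi_h(\mathbf V)\ne\phi^*(\mathbf V)\}\big].\tag{3}$$

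Write $\mathcal E=\mathcal E_{\rm seen}+\mathcal E_{\rm new}$ for the contributions of $\{N\ge1\}$ and $\{N=0\}$. We call $h$ *asymptotically optimal* if $\mathcal E(h)\to0$. The first result is elementary and holds for every kernel and distribution.

**Theorem 1** *(i) A bandwidth $h\in[0,\bar h]$ is a minimizer if and only if $\phi_h(\mathbf V_i)=\phi_0(\mathbf V_i)$ whenever $F_0(\mathbf V_i)\neq0$. This holds for $h=0$, and also whenever*

$$\max_i\sum_{j:\,\mathbf V_j\ne\mathbf V_i}K\big(d(\mathbf V_i,\mathbf V_j)/h\big)<1.\tag{4}$$

*(ii) For any choice of minimizer $h$, one has $\mathcal E_{\rm seen}(h)\to0$ if and only if*

$$E\big[|2\bar\eta(\mathbf V)-1|\,\min\{\bar\eta(\mathbf V),1-\bar\eta(\mathbf V)\}\,I\{N=1\}\big]\to0.\tag{5}$$

Thus (5) is necessary for optimality, whatever the kernel. It holds if $P\{N=1\}\to0$. Under the assumption of Mojirsheibani and Kong that $N\to\infty$ in probability, $\mathcal E_{\rm new}$ vanishes as well, and the kernel plays no part in the limit.

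To treat unseen patterns we need the Hamming distance to be informative. Let $\mathbf X'$ be an independent copy of $\mathbf X$ with votes $\mathbf V'$, and put $D_{\mathbf x}=d(\boldsymbol\psi(\mathbf x),\mathbf V')/M$. We use the following assumptions.

- **(B1)** For every $\epsilon>0$ there is a $\gamma>0$ such that, for all large $\ell$ and all $\mathbf x$ outside a set of probability at most $\epsilon$, some $r=r(\mathbf x)\in[0,1]$ satisfies
$$P\{D_{\mathbf x}\le r\}\ge\gamma,\qquad P\{D_{\mathbf x}\le r+\gamma,\ |\eta(\mathbf X')-\eta(\mathbf x)|>\epsilon\}\le e^{-\gamma M}.$$
- **(B2)** For some $c_0>0$ and all large $\ell$, $P\{d(\mathbf V,\mathbf V')\le c_0M\}\le e^{-c_0M}$.
- **(B3)** In (B1) one can also arrange that $P\{D_{\mathbf x}\le r-\epsilon\}\le e^{-\gamma M}$.

Assumption (B1) expresses continuity of $\eta$ in the Hamming distance, (B2) says that the votes are diverse, and (B3) says that distances concentrate. None of them links $M$ to $\ell$. Example A verifies them for randomized ensembles.

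**Theorem 2** *Assume (B1).*

*(i) Let $K(t)=\exp\{-\log^2(1+t)\}$, and suppose that either (B2) holds or $\log M=o(\sqrt{\log\ell})$. Then $\mathcal E_{\rm new}(\hat h)\to0$. Hence $\hat h$ is asymptotically optimal if and only if (5) holds.*

*(ii) Let $K(t)=\exp(-t^p)$ with $p>0$. If (B2) and (B3) hold and $M/\log\ell\to\infty$, then $\hat h$ is asymptotically optimal.*

Under its assumptions, the kernel in (i) therefore succeeds whenever any kernel tuned by resubstitution can. Part (ii) covers the usual kernels but leaves out the range $M\asymp\log\ell$. We now resolve that range in a latent class model.

- **(B4)** A latent state $U\in\{1,\dots,k\}$ has fixed probabilities $\pi_u>0$. The numbers $\eta_u=P\{Y=1|U=u\}$ are fixed and lie in $(0,1)\setminus\{1/2\}$, and at least one exceeds $1/2$. The votes are $\mathbf V=\mathbf z_U\oplus\boldsymbol\xi$, where $\oplus$ is addition modulo 2. The vectors $\mathbf z_1,\dots,\mathbf z_k$ are at pairwise distance at least $\gamma_0M$, for a fixed $\gamma_0>0$. The $\xi_j$ are iid Bernoulli$(\delta)$, independent of $(U,Y)$, for a fixed $\delta\in(0,1/2)$. Here $\mathbf X=(U,\boldsymbol\xi)$.

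This includes the classical model of conditionally independent classifiers of equal accuracy, observed with noisy labels. Let $H$ be the binary entropy in natural units. For $w,\rho\in[0,1]$ and integers $\nu\ge1$, put

$$a(w)=-w\log\delta-(1-w)\log(1-\delta),\qquad\alpha_\nu=-\tfrac1\nu\log\{\delta^\nu+(1-\delta)^\nu\}.$$

Then $0=\alpha_1<\alpha_2<\cdots$ increases to $\alpha_\infty=-\log(1-\delta)<H(\delta)$. For $0<\alpha<H(\delta)$ define

$$\begin{aligned}L(w,b)&=(1-w)\log(1-\delta+\delta e^{-b})+w\log(\delta+(1-\delta)e^{-b}),\\ \Lambda(w,\rho)&=\alpha+\inf_{b\ge0}\{b\rho+L(w,b)\}.\end{aligned}\tag{6}$$

When $\ell\approx e^{\alpha M}$, a point with $wM$ flipped votes has on average about $e^{M\Lambda(w,\rho)}$ observations of its own state within distance $\rho M$.

Let $\rho_\alpha$ be the zero of $\Lambda(\delta,\cdot)$, and let $b_\alpha>0$ be the slope there. For $\alpha<\alpha_\infty$, let $w_\alpha\in(0,\delta)$ solve $a(w)-H(w)=\alpha$. Given $p\ge1$, put $\alpha^\dagger=\alpha_\infty$ if $p=1$ and $\alpha^\dagger=\alpha_3$ if $p>1$. Finally, define

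$$\beta_c(\alpha)=\frac{b_\alpha}{p\,\rho_\alpha^{p-1}},\qquad \beta_*(\alpha)=\begin{cases}\displaystyle\max_{0<\rho\le1}\Lambda(w_\alpha,\rho)/\rho^p&\text{if }\alpha<\alpha^\dagger,\\ \infty&\text{if }\alpha\ge\alpha^\dagger.\end{cases}\tag{7}$$

The maximum is finite because $\Lambda(w_\alpha,0)=-H(w_\alpha)<0$. It is positive because $\Lambda(w_\alpha,1)=\alpha$.

**Theorem 3** *Assume (B4), let $K(t)=\exp(-t^p)$ with $p\ge1$, and let $(\log\ell)/M\to\alpha\in[0,\infty]$.*

*(i) If $\alpha>H(\delta)$, every choice of minimizer is asymptotically optimal. If $\alpha=0$, then $\hat h$ is asymptotically optimal.*

*(ii) Let $0<\alpha<H(\delta)$, with $\alpha\ne\alpha_3$ if $p>1$. Then $M^{p-1}/\hat h^p\to\beta_*(\alpha)$ in probability. Moreover,*

- *if $\beta_*(\alpha)<\beta_c(\alpha)$, then $\hat h$ is asymptotically optimal;*
- *if $\beta_*(\alpha)>\beta_c(\alpha)$, then $\liminf\mathcal E(h)>0$ for every choice of minimizer $h$.*

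*(iii) The second alternative holds throughout the non-empty interval $(\alpha^\dagger,H(\delta))$. The first holds whenever*

$$\alpha<\alpha^\dagger\quad\text{and}\quad p\,(1-2\delta)(\delta-w_\alpha)<\rho_\alpha,\tag{8}$$

*and in particular for all small $\alpha>0$.*

The bandwidth is set by the training point with the most crowded neighborhood, since even there the other observations must not outvote its label. A new point lies in sparser surroundings. If $\beta_*<\beta_c$, its score still averages exponentially many labels. If $\beta_*>\beta_c$, a few nearest neighbors decide. For $p>1$ the kernel is also nearly flat at distance one, so two adjacent observations can outvote a third. Such triples first appear at $\alpha_3$, where the bandwidth collapses.

For $\alpha<\alpha_2$, with high probability no two vote patterns in the sample coincide. Optimality is then attained with zero training error, although the Bayes error is positive.

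### 2.2 Examples

The claims in these examples are verified at the end of Section 3.

**Example A.** [Randomized ensembles.] Let $(U,Y)$ have any fixed distribution. Draw iid pairs $(g_j,\delta_j)$, where $g_j$ is a classifier of $U$ and $\delta_j\in[0,1]$. Vote $j$ is $g_j(U)$, flipped independently with probability $\delta_j$. This allows noiseless, useless and worse-than-random classifiers. Put

$$\kappa=E[2\delta_1(1-\delta_1)],\qquad D(u,u')=E\big[(1-2\delta_1)^2I\{g_1(u)\ne g_1(u')\}\big].$$

Suppose that the pseudometric $D$ is separable and that $P\{Y=1|U=u\}$ is $D$-continuous at almost every $u$. Then (B1) and (B3) hold for almost every ensemble, and so does (B2) if $\kappa>0$. When $\kappa>0$, the Gaussian kernel rule is therefore optimal along every sequence with $\ell\to\infty$ and $\log\ell=o(M)$.

**Example B.** [The Gaussian kernel.] Assume (B4) with $p=2$ and $0.47\le\delta<1/2$. Then (8) holds for every $\alpha\in(0,\alpha_3)$. Apart from its endpoints, the failure window is therefore exactly

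$$-\tfrac13\log\{\delta^3+(1-\delta)^3\}<\alpha<H(\delta).$$

For $\delta=0.47$ the endpoints are about $0.4585$ and $0.6913$. As $\delta\uparrow1/2$, the window approaches $2^{2M/3}<\ell<2^M$ on the exponential scale.

**Example C.** [The exponential kernel.] Assume (B4) with $p=1$, which gives the kernel of Aitchison and Aitken (1976). For every $\delta$ there is a single threshold $\alpha_c\in(0,\alpha_\infty]$. The bandwidth $\hat h$ is optimal for $\alpha<\alpha_c$, and every minimizer fails for $\alpha_c<\alpha<H(\delta)$. In contrast with Example B, this window shrinks to the point $\log2$ as $\delta\uparrow1/2$.

**Example D.** [No window.] Assumption (B4) implies (B1)–(B3) and $P\{N=1\}\to0$. With the kernel $\exp\{-\log^2(1+t)\}$, the bandwidth $\hat h$ is therefore asymptotically optimal along every sequence $\ell,M\to\infty$.

**Remarks.** (i) Breaking ties toward large bandwidths matters, because the minimizer $h=0$ assigns every unseen pattern to class 0. (ii) Our benchmark is the optimal combination of the classifiers as trained. Comparing with classifiers retrained on all the data is a separate matter, for which Mojirsheibani and Kong add a convergence assumption. (iii) Theorem 3 does not cover the critical cases $\alpha=H(\delta)$, $\beta_*=\beta_c$ and, for $p>1$, $\alpha=\alpha_3$. For $p>1$ and general $\delta$, we have not shown that its criterion changes sign only once.

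## 3 Appendix

Write $\mu(\mathbf v)=P\{\mathbf V=\mathbf v\}$.

**PROOF OF THEOREM 1**

*Part (i).* The error (2) is a sum over the observed patterns. Each term is minimized exactly by predicting a majority label of its pattern, and $\phi_0$ does this for all patterns at once. Under (4) we have $|F_h(\mathbf V_i)-F_0(\mathbf V_i)|<1$. So $F_h(\mathbf V_i)$ has the sign of the integer $F_0(\mathbf V_i)$ whenever the latter is non-zero.

*Part (ii).* Put $A=|2\bar\eta(\mathbf V)-1|$ and $m=(1-A)/2$. Condition on $\mathbf V$ and $N=j\ge1$. By part (i), the event $\phi_h(\mathbf V)\neq\phi^*(\mathbf V)$ requires at least half of the $j$ labels to differ from $\phi^*(\mathbf V)$. By Markov's and Hoeffding's inequalities, its probability is at most $\min(2m,e^{-jA^2/2})$. For $j=1$ its probability is exactly $m$. Since $Ae^{-jA^2/2}\le j^{-1/2}$, for every $J\ge1$,

$$E[Am\,I\{N=1\}]\le\mathcal E_{\rm seen}(h)\le2E[Am\,I\{1\le N\le J\}]+J^{-1/2}.$$

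This proves that (5) is necessary.

Now fix $B\ge2J$. Given $\mathbf V$, the count $N$ is Binomial$(\ell,\mu(\mathbf V))$. If $\ell\mu(\mathbf V)\le B$ and $\ell\ge2B$, then $P\{N=j|\mathbf V\}\le(2B)^{j-1}P\{N=1|\mathbf V\}$. If $\ell\mu(\mathbf V)>B$, Chebyshev's inequality gives $P\{N\le J|\mathbf V\}\le4/B$. Hence (5) implies $\limsup\mathcal E_{\rm seen}(h)\le8/B+J^{-1/2}$. Let $B\to\infty$ and then $J\to\infty$. □

**PROOF OF THEOREM 2**

In part (ii), $P\{N\ge1\}\le\ell e^{-c_0M}\to0$. In both parts it therefore suffices to show that $\mathcal E_{\rm new}(\hat h)\to0$. We may pass to subsequences. Since $P\{N=0\}=\sum_{\mathbf v}\mu(\mathbf v)(1-\mu(\mathbf v))^\ell\le2^M/\ell$, we may assume $\log\ell\le M$.

*Step 1: a lower bound on $\hat h$.* If $\log M=o(\sqrt{\log\ell})$ in part (i), put $d_0=1$. In the remaining cases we may assume (B2) and $M/\log\ell\to\infty$, and we put $d_0=c_0M$. Either way, with high probability every non-zero distance among $\mathbf V,\mathbf V_1,\dots,\mathbf V_\ell$ is at least $d_0$. We work on this event.

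Define $h_1$ by $K(d_0/h_1)=1/\ell$. For large $\ell$ we have $h_1\le\bar h$, and $h_1$ satisfies (4). Thus $h_1/2\le\hat h\le\bar h$.

*Step 2: no weight is large.* Fix a small $\epsilon>0$ and take $\gamma$ from (B1). Consider $\mathbf X=\mathbf x$ outside the exceptional set, with $|2\eta(\mathbf x)-1|\ge3\epsilon$. The estimates below are uniform in such $\mathbf x$. Let $s$ be the sign of $2\eta(\mathbf x)-1$, let $r=r(\mathbf x)$, and put

$$\omega_j=K\big(d(\mathbf V,\mathbf V_j)/\hat h\big)\big/K(rM/\hat h).$$

We claim that on $\{N=0\}$, outside an event of vanishing probability,

$$\max_j\omega_j\le\ell^{1/4}\quad\text{and}\quad\max_j\omega_j\le e^{o(M)}.\tag{9}$$

In part (i) we have $\log(M/d_0)=o(\sqrt{\log\ell})$ and $\log(1+d_0/h_1)=\sqrt{\log\ell}$. Therefore

$$\log\omega_j\le\log^2(1+M/\hat h)-\log^2(1+d_0/\hat h)\le2\log\frac M{d_0}\Big(\sqrt{\log\ell}+\log\frac{2M}{d_0}\Big)=o(\log\ell).$$

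In part (ii), (B3) shows that with high probability no observation lies within distance $(r-\epsilon)M$ of $\mathbf V$. Then

$$\log\omega_j\le(2/c_0)^p\{r^p-(r-\epsilon)_+^p\}\log\ell\le\tfrac14\log\ell=o(M),$$

provided that $\epsilon$ is small. This proves (9).

*Step 3: the sign of the score.* Write

$$\frac{sF_{\hat h}(\mathbf V)}{K(rM/\hat h)}=\sum_j\omega_j\,s(2\eta(\mathbf X_j)-1)+2s\sum_j\omega_j(Y_j-\eta(\mathbf X_j)).$$

Condition on the covariates and order the observations by distance from $\mathbf V$. By Kolmogorov's inequality, with high probability all partial sums of $Y_j-\eta(\mathbf X_j)$ are at most $\ell^{2/3}$ in absolute value. The weights are non-increasing in this order, whatever the value of $\hat h$. Summation by parts and (9) then bound the second term by $2\ell^{11/12}$.

For the first term, call $j$ *exceptional* if $d(\mathbf V,\mathbf V_j)\le(r+\gamma)M$ and $|\eta(\mathbf X_j)-\eta(\mathbf x)|>\epsilon$. With high probability the following statements hold.

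- There are at most $\ell e^{-\gamma M/2}$ exceptional indices, by Markov's inequality. By (9) they contribute $o(\ell)$.
- The other indices within distance $(r+\gamma)M$ satisfy $s(2\eta(\mathbf X_j)-1)\ge\epsilon$. At least $\gamma\ell/2$ of them lie within distance $rM$, and these have $\omega_j\ge1$.
- The indices beyond distance $(r+\gamma)M$ contribute $o(\ell)$. Indeed, $M/\hat h\ge\log\log\ell$, and both kernels satisfy $\sup_{0\le r\le1}K((r+\gamma)t)/K(rt)\to0$ as $t\to\infty$.

The first term is thus at least $\epsilon\gamma\ell/2-o(\ell)$, and so $sF_{\hat h}(\mathbf V)>0$. Comparing with the Bayes rule based on $\mathbf X$ instead of $\phi^*$ can only increase the excess error on $\{N=0\}$. Hence

$$\mathcal E_{\rm new}(\hat h)\le E\big[|2\eta(\mathbf X)-1|\,I\{N=0,\ \phi_{\hat h}(\mathbf V)\ne I\{\eta(\mathbf X)>1/2\}\}\big]\le4\epsilon+o(1).$$

Let $\epsilon\to0$. □

**PROOF OF THEOREM 3**

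*Part (i).* We have $\mu(\mathbf V)\ge\pi_Ue^{-Ma(|\boldsymbol\xi|/M)}$, where $|\boldsymbol\xi|$ is the number of flips, and $a(\delta)=H(\delta)$. So if $\alpha>H(\delta)$, then $N\to\infty$ in probability and Theorem 1 applies. The case $\alpha=0$ follows from Theorem 2(ii), since (B4) implies (B1)–(B3), as shown below for Example D.

*Part (ii).* Put $P_u(\mathbf v,r)=P\{d(\mathbf v,\mathbf V)\le r\,|\,U=u\}$. If $d(\mathbf v,\mathbf z_u)=wM$, then given $U=u$ this distance is the sum of independent Binomial$((1-w)M,\delta)$ and Binomial$(wM,1-\delta)$ variables. It is stochastically increasing in $w$ and has Laplace transform $e^{ML(w,b)}$. Chernoff's bound and the method of types (Dembo and Zeitouni 1998, Ch. 2) give

$$\ell P_u(\mathbf v,r)=\exp\{M[\Lambda(w,r/M)+o(1)]\},\tag{10}$$

uniformly in $\mathbf v$ and $0\le r\le M$.

The function $\Lambda$ is continuous on $[0,1]^2$, non-increasing in $w$, and concave and non-decreasing in $\rho$. By Legendre duality,

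$$\Lambda(w,0)=\alpha-a(w),\qquad\max_\rho\{\Lambda(w,\rho)-b\rho\}=\alpha+L(w,b).\tag{11}$$

Also, $\Lambda(\delta,\cdot)$ increases from $\alpha-H(\delta)<0$ to $\alpha$ on $[0,2\delta(1-\delta)]$, with derivative $b$ at the point $-\partial_bL(\delta,b)$.

Write $\beta(h)=M^{p-1}/h^p$, with $\beta(0)=\infty$, so that $K(\rho M/h)=e^{-M\beta(h)\rho^p}$. Give the new observation the index $0$. Sums over $j$ run over $1,\dots,\ell$. Put

$$d_{ij}=d(\mathbf V_i,\mathbf V_j),\qquad s_i=\operatorname{sign}(2\eta_{U_i}-1),\qquad Z_u(\mathbf v,h)=E[K(d(\mathbf v,\mathbf V)/h)\,|\,U=u].$$

Abbreviate $P^i(r)=P_{U_i}(\mathbf V_i,r)$ and $Z^i(h)=Z_{U_i}(\mathbf V_i,h)$. Note that $Z^i(h)\ge P^i(r)K(r/h)$ for every $r$.

Let $\gamma_1=\gamma_0(1-2\delta)/2$. Call observation $i$ *separated* if $d(\mathbf V_i,\mathbf z_u)\ge d(\mathbf V_i,\mathbf z_{U_i})+\gamma_1M$ for all $u\ne U_i$. Given $|\boldsymbol\xi_i|=wM$ with $w\le\delta+o(1)$, the flips form a uniformly random set. The difference of the two distances is then $(1-2w)d(\mathbf z_u,\mathbf z_{U_i})+o_P(M)$, so $i$ is separated with high probability. In particular, $U$ can be recovered from $\mathbf V$ with high probability, and

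$$\mathcal E(h)=E\big[|2\eta_U-1|\,I\{\phi_h(\mathbf V)\ne I\{\eta_U>1/2\}\}\big]+o(1).\tag{12}$$

The next estimates hold simultaneously for all bandwidths, so they apply to data-dependent ones. They are proved after the theorem. There are constants $c,C>0$ such that, with high probability,

$$\#\{j\ne i:d_{ij}\le r\}\le2\ell\max_uP_u(\mathbf V_i,r)+CM\tag{13}$$

for all $i$ and $r$, and

$$s_i\sum_{j\ne i}y_jK\Big(\frac{\max(d_{ij},t)}h\Big)\ge c\,\ell Z^i(h)-C\ell\sum_{0\le r<t}P^i(r)K(r/h)-CMK(t/h)\tag{14}$$

for all separated $i\in\{0,\dots,\ell\}$, all integers $t\ge0$ and all $h\in(0,\bar h]$.

*Step 1: if $\alpha<\alpha^\dagger$ and $\beta>\beta_*$, the bandwidth with $\beta(h)=\beta$ is a minimizer with high probability.*

We check (4). Each $d(\mathbf V_i,\mathbf z_u)$ stochastically dominates a Binomial$(M,\delta)$ variable. For $w<w_\alpha$, it is therefore at most $wM$ with probability at most $e^{-M(a(w)-H(w))}=o(1/\ell)$. Hence all these distances are at least $(w_\alpha-o_P(1))M$.

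Fix $\epsilon\in(0,1/2)$. For $\rho\ge\epsilon$ we have $\Lambda(w_\alpha,\rho)-\beta\rho^p\le-(\beta-\beta_*)\epsilon^p$. By (10) and (13), the observations farther than $\epsilon M$ from $\mathbf V_i$ have total weight at most $e^{-c'M}$, for all $i$ and some $c'>0$.

For the closer observations, let $\nu\ge1$ satisfy $\alpha_\nu\le\alpha<\alpha_{\nu+1}$. Changing one vote changes $\mu$ by a factor of at most $(1-\delta)/\delta$. Thus

$$P\{d(\mathbf v,\mathbf V)\le\epsilon M\}\le\mu(\mathbf v)e^{M\theta},\qquad\theta=H(\epsilon)+\epsilon\log\frac{1-\delta}\delta.$$

By convexity, $\sum_{\mathbf v}\mu(\mathbf v)^{\nu+1}\le e^{-M(\nu+1)\alpha_{\nu+1}}$. The probability that some observation has $\nu$ others within distance $\epsilon M$ is therefore at most $\ell^{\nu+1}e^{M\nu\theta-M(\nu+1)\alpha_{\nu+1}}$. This tends to zero if $\epsilon$ is small. So the left side of (4) is at most

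$$(\nu-1)K(1/h)+e^{-c'M}.\tag{15}$$

If $p>1$, then $\nu\le2$ and $K(1/h)=\exp(-\beta M^{1-p})$. Hence (15) is less than 1 for large $M$.

If $p=1$, put $\lambda=K(1/h)=e^{-\beta}$ and $w=\delta^\nu/(\delta^\nu+(1-\delta)^\nu)$. Then $\alpha\ge\alpha_\nu=a(w)-H(w)/\nu$. This gives $w\ge w_\alpha$ and, because $H(w)\le a(w)$, also $\alpha\ge(1-1/\nu)a(w)$. As a function of $\lambda$, $L(w,-\log\lambda)$ is concave, with values $-a(w)$ at 0 and $0$ at 1. Using (11) and $\beta>\beta_*$,

$$0>\alpha+L(w_\alpha,\beta)\ge\alpha+L(w,\beta)\ge\alpha-(1-\lambda)a(w)\ge(\lambda-1/\nu)\,a(w).$$

Thus $\lambda<1/\nu$, and again (15) is less than 1 for large $M$.

*Step 2: crowded observations exclude large bandwidths.*

Suppose that $w\in(0,\delta)$ and $\beta>0$ satisfy

$$a(w)-H(w)<\alpha<a(w),\qquad\max_\rho\{\Lambda(w,\rho)-\beta\rho^p\}>0.\tag{16}$$

We show that, with high probability, no minimizer has $\beta(h)\le\beta$.

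Consider the separated observations with $|\boldsymbol\xi_i|=\lfloor wM\rfloor$ and $y_i=-s_i$. Their number is binomial with mean $e^{M(\alpha-a(w)+H(w)+o(1))}\to\infty$. Each shares its pattern with another observation with conditional probability at most $e^{M(\alpha-a(w)+o(1))}\to0$. By Markov's inequality, with high probability one of them has a unique pattern, and so $F_0(\mathbf V_i)=-s_i$.

By (10) and (16), $\ell Z^i(h)$ is exponentially large, uniformly over $\beta(h)\le\beta$. Then (14) with $t=0$ gives $s_iF_h(\mathbf V_i)\ge c\ell Z^i(h)-CM-1>0$. By Theorem 1(i), no such $h$ is a minimizer.

We apply this in two cases.

- If $\alpha<\alpha_\infty$, put $\beta^\circ=\max_\rho\Lambda(w_\alpha,\rho)/\rho^p$. For every $\beta<\beta^\circ$, (16) holds with $w$ slightly above $w_\alpha$. When $\alpha<\alpha^\dagger$, this and Step 1 prove that $\beta(\hat h)\to\beta_*$.
- If $\alpha_\infty\le\alpha<H(\delta)$, choose $w_0\in[0,\delta)$ with $a(w_0)=\alpha$. For every $\beta$, the bound $\rho^p\le\rho$ and (11) give
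$$\max_\rho\{\Lambda(w_0,\rho)-\beta\rho^p\}\ge\alpha+L(w_0,\beta)>\alpha-a(w_0)=0.$$
So (16) holds with $w$ slightly above $w_0$, and $\beta(\hat h)\to\infty$.

*Step 3: if $p>1$ and $\alpha_3<\alpha<\alpha_\infty$, then $\beta(\hat h)\to\infty$.*

Put $w=\delta^3/(\delta^3+(1-\delta)^3)$, $q=e^{-Ma(w)}$ and $s=\operatorname{sign}(2\eta_1-1)$. Let $\mathcal V$ consist of the patterns at distance $\lfloor wM\rfloor$ from $\mathbf z_1$ that agree with $\mathbf z_1$ in the first coordinate and are separated for state 1. Then $|\mathcal V|=e^{M(H(w)+o(1))}$.

For $\mathbf v\in\mathcal V$, let $\mathbf v'$ be $\mathbf v$ with its first coordinate flipped. Let $A_{\mathbf v}$ be the event that, among the observations in state 1, at least one has $(\mathbf V_i,y_i)=(\mathbf v,-s)$ and at least two have $(\mathbf V_j,y_j)=(\mathbf v',s)$. Since $\ell q\to0$, the probability $P(A_{\mathbf v})$ is of order $(\ell q)^3$. Hence

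$$\sum_{\mathbf v\in\mathcal V}P(A_{\mathbf v})=e^{3M(\alpha-\alpha_3+o(1))}\to\infty.$$

The $A_{\mathbf v}$ are increasing events in disjoint sets of multinomial counts, so they are negatively correlated (Joag-Dev and Proschan 1983). By Chebyshev's inequality, with high probability the number that occur is at least half its mean.

Since $\Lambda(0,0)=\alpha-\alpha_\infty<0$, we can fix $\epsilon>0$ with $\Lambda(0,\epsilon)<0$. Put $t=\lfloor\epsilon M\rfloor$. By (10), $\ell P_u(\mathbf v,t)$ is exponentially small, uniformly in $u$ and $\mathbf v$. A union bound over quadruples shows that $A_{\mathbf v}$ occurs together with a fourth observation within distance $t$ of $\mathbf v$ with probability $o((\ell q)^3)$. By Markov's inequality, with high probability some $A_{\mathbf v}$ occurs without a fourth observation.

Apply (14) to the observation $i$ at that $\mathbf v$. For any fixed $B$, uniformly over $\beta^\circ/2\le\beta(h)\le B$, the two subtracted terms tend to zero, $K(t/h)\to0$ and $K(1/h)\to1$. Therefore

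$$sF_h(\mathbf V_i)\ge-1+2\{K(1/h)-K(t/h)\}-o(1)>0,$$

whereas $F_0(\mathbf V_i)=-s$. No such $h$ is a minimizer, and Step 2 excludes $\beta(h)\le\beta^\circ/2$. We have now shown that $\beta(\hat h)\to\beta_*$ in all cases.

*Step 4: optimality when $\beta_*<\beta_c$.*

With high probability the new observation is separated and $\big||\boldsymbol\xi|/M-\delta\big|\le M^{-1/3}$. Call it *typical* in that case.

The concave function $f(\rho)=\Lambda(\delta,\rho)-\beta_*\rho^p$ has $f'(\rho_\alpha)>0$. So $f$ increases on $[0,\rho_\alpha]$, and $\max f>f(\rho_\alpha)=-\beta_*\rho_\alpha^p$. Choose $\rho'\in(0,\rho_\alpha)$ with $\max f>-\beta_*\rho'^p$, and put $t=\lfloor\rho'M\rfloor$.

For a typical new observation, $\ell\max_uP_u(\mathbf V,t)=\ell P^0(t)\to0$. With high probability no observation lies within distance $t$, and then the left side of (14) for $i=0$ equals $s_0F_h(\mathbf V)$.

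Take $h=\hat h$ and use (10) together with $\beta(\hat h)\to\beta_*$. The first term on the right of (14) is at least $e^{M(\max f-o_P(1))}$. The subtracted terms are at most $e^{M(-\beta_*\rho'^p+o_P(1))}$. Thus $s_0F_{\hat h}(\mathbf V)>0$ with high probability, and (12) gives $\mathcal E(\hat h)\to0$.

*Step 5: failure when $\beta_*>\beta_c$.*

Choose $\beta\in(\beta_c,\beta_*)$ and $b_\alpha<b_1<b_2<p\beta\rho_\alpha^{p-1}$. By Steps 2 and 3, with high probability every minimizer has $\beta(h)\ge\beta$.

Condition on a typical new observation in a state $u$ with $\eta_u>1/2$. Let $r_0$ be the least $r$ with $\ell P^0(r)\ge1$. By (10), $r_0/M\to\rho_\alpha$.

The distribution function of a sum of independent Bernoulli variables is log-concave on the integers. Slopes of convergent concave functions converge wherever the limit is differentiable. So (10) gives $\log\{P^0(r_0)/P^0(r_0-1)\}\to b_\alpha$. By log-concavity and the convexity of $t^p$, for large $\ell$, all $j\ge0$ and all $h>0$ with $\beta(h)\ge\beta$,

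$$\ell\max_{u'}P_{u'}(\mathbf V,r_0+j)=\ell P^0(r_0+j)\le e^{(j+1)b_1},\qquad\frac{K((r_0+j)/h)}{K(r_0/h)}\le e^{-jb_2}.\tag{17}$$

Fix $J$ with $\sum_{j>J}e^{(j+1)b_1-jb_2}\le1/4$. Let $A$ be the event that exactly one observation lies within distance $r_0+J$ of $\mathbf V$, and that it lies within distance $r_0$ and has label 0. Then

$$P(A)\ge\pi_u(1-\eta_u)\,\ell P^0(r_0)\,\big(1-e^{(J+1)b_1}/\ell\big)^{\ell-1},$$

which is bounded away from zero.

Given $A$, the other observations are independent and conditioned to lie beyond distance $r_0+J$. By (17), the sum of $e^{-b_2(d_{0j}-r_0)}$ over them has mean at most $1/2$ for large $\ell$. It is therefore less than 1 with conditional probability at least $1/2$.

In that case (17) gives $F_h(\mathbf V)<0$ for every $h>0$ with $\beta(h)\ge\beta$, and also $F_0(\mathbf V)=0$. So, with probability bounded away from zero, $U=u$ and all minimizers predict 0. By (12), $\liminf\mathcal E(h)>0$.

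*Part (iii).* The first claim is immediate from (7). For the second, put

$$T(b)=\log\frac{1-\delta+\delta e^{-b}}{\delta+(1-\delta)e^{-b}},\qquad T'(b)=\frac{1-2\delta}{\delta^2+(1-\delta)^2+2\delta(1-\delta)\cosh b}.$$

Then $L(w,b)=L(\delta,b)+(\delta-w)T(b)$ and $T(b)\le(1-2\delta)b$. Since $\alpha+b_\alpha\rho_\alpha+L(\delta,b_\alpha)=0$, (11) gives

$$\max_\rho\{\Lambda(w_\alpha,\rho)-b_\alpha\rho\}=(\delta-w_\alpha)T(b_\alpha)-b_\alpha\rho_\alpha.\tag{18}$$

Under (8), it follows that for all $\rho$,

$$\Lambda(w_\alpha,\rho)<b_\alpha(\rho-\rho_\alpha)+b_\alpha\rho_\alpha/p\le\beta_c\rho^p.$$

The last inequality holds because the middle expression is the tangent to $\beta_c\rho^p$ at $\rho_\alpha$. Hence $\beta_*<\beta_c$. As $\alpha\downarrow0$ we have $w_\alpha\to\delta$ and $\rho_\alpha\to2\delta(1-\delta)$, so (8) holds for small $\alpha$. □

**PROOF OF (13) AND (14)**

Put $\epsilon_0=\frac12\min_u|2\eta_u-1|$. Given observation $i$, the number of other observations with a specified state and label within distance $r$ of $\mathbf V_i$ is binomial. Let $m$ be its mean. By Bernstein's inequality, it differs from $m$ by more than $\epsilon_0m+x$ with probability at most $2e^{-c_1x}$, where $c_1>0$ depends only on $\epsilon_0$.

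Take $x=C_1M$ with $C_1$ large. Since $\log\ell=O(M)$, a union bound covers all $i$, radii, states and labels. This gives (13). It also shows that the signed counts $S_i(r)=\sum_{j\ne i}y_jI\{d_{ij}\le r\}$ satisfy

$$s_iS_i(r)\ge\epsilon_0\pi_{U_i}\ell P^i(r)-2\ell\sum_{u\ne U_i}P_u(\mathbf V_i,r)-CM.$$

Multiply by $K(r/h)-K((r+1)/h)\ge0$ and sum over $r\ge t$. The left side becomes that of (14), while the same weighted sum of $P_u(\mathbf V_i,r)$ over all $r\ge0$ equals $Z_u(\mathbf V_i,h)$. It remains to show that $Z_u(\mathbf V_i,h)=o(Z^i(h))$ for $u\ne U_i$, uniformly over separated $i$ and $h\in(0,\bar h]$.

Let $n_1=d(\mathbf V_i,\mathbf z_u)-d(\mathbf V_i,\mathbf z_{U_i})\ge\gamma_1M$. Represent the distance to an observation of state $U_i$ as a sum $W$ of independent Bernoulli variables, as before (10). Choose $n_1$ of its Bernoulli$(\delta)$ terms $\zeta_j$. Let the $\zeta_j'$ be independent Bernoulli$((1-2\delta)/(1-\delta))$ variables, and put $W'=\sum_j(1-\zeta_j)\zeta'_j$. Then $W'$ is Binomial$(n_1,1-2\delta)$, and $W+W'$ is distributed as the distance to an observation of state $u$.

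Since $p\ge1$, we have $K((W+W')/h)\le K(W/h)K(W'/h)$. Given the $\zeta_j'$, the first factor is non-increasing in the terms of $W$ and the second is non-decreasing. Such functions of independent variables are negatively correlated (Harris 1960). Therefore

$$Z_u(\mathbf V_i,h)\le Z^i(h)\,E[K(W'/\bar h)].$$

The last expectation tends to zero because $\bar h=o(M)$. □

**PROOF OF THE CLAIMS IN THE EXAMPLES**

*Example A.* Let $U'$ be the state of the independent copy. Given $U$ and $U'$, and averaging over the ensemble, the $M$ disagreement indicators are iid with mean $\kappa+D(U,U')$. Hoeffding's inequality, Markov's inequality and the Borel–Cantelli lemma show that, for almost every ensemble, every rational $t>0$ and all large $M$,

$$P\{|d(\mathbf V,\mathbf V')/M-\kappa-D(U,U')|>t\}\le e^{-t^2M}.\tag{19}$$

This gives (B2) if $\kappa>0$. Outside a set of $\mathbf x$ of vanishing probability, the conditional probability of the same event given $\mathbf X=\mathbf x$ is at most $e^{-t^2M/2}$.

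Given $\epsilon\in(0,1/2)$, choose $t<\epsilon/3$ so that, with probability at least $1-\epsilon/3$, the class probability stays within $\epsilon$ of its value at $U$ on the $D$-ball of radius $4t$ about $U$. By separability, we can then choose $\gamma\le t^2/2$ so that, with probability at least $1-\epsilon/3$, the ball of radius $t$ has mass at least $2\gamma$. Then (B1) and (B3) hold with $r=\kappa+2t$.

*Example B.* Put $\kappa=2\delta(1-\delta)$. By Jensen's inequality, for every $b\ge0$,

$$0=\Lambda(\delta,\rho_\alpha)\le\alpha+b\rho_\alpha+\log(1-\kappa+\kappa e^{-b}).\tag{20}$$

Here $\kappa\ge0.4982$ and $\alpha<\alpha_3\le\frac23\log2<0.4621$. For $b=3$ the logarithm is below $-0.641$, so $\rho_\alpha>0.059$. The left side of the second inequality in (8) is at most $2\delta(1-2\delta)\le0.0564$.

*Example C.* Here $\beta_c=b_\alpha$. By (18), for $\alpha<\alpha_\infty$ the sign of $\beta_*-\beta_c$ is that of $\Gamma(\alpha)-1$, where $\Gamma(\alpha)=(\delta-w_\alpha)T(b_\alpha)/(b_\alpha\rho_\alpha)$. Writing $b=b_\alpha$ and using $\rho_\alpha=-\partial_bL(\delta,b)$, one finds

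$$\Gamma(\alpha)=\frac{1-2\delta}{\delta(1-\delta)}\cdot\frac{\delta-w_\alpha}{1+e^{-b}}\int_0^1\frac{C_\delta+\cosh b}{C_\delta+\cosh(xb)}\,dx,\qquad C_\delta=\frac{\delta^2+(1-\delta)^2}{2\delta(1-\delta)}.$$

The integrand increases with $b$, because $b\sinh b/(C_\delta+\cosh b)$ does. Both $b_\alpha$ and $\delta-w_\alpha$ increase with $\alpha$, so $\Gamma$ is strictly increasing, with $\Gamma(0+)=0$. Take $\alpha_c=\sup\{\alpha<\alpha_\infty:\Gamma(\alpha)<1\}$.

For fixed $\alpha<\log2$, (20) with a large $b$ keeps $\rho_\alpha$ bounded away from zero as $\delta\uparrow1/2$. So (8) eventually holds, and $\alpha_c\to\log2$.

*Example D.* Under (B4), Hoeffding's inequality gives (19) with $\kappa=2\delta(1-\delta)$ and $D(u,u')=(1-2\delta)^2d(\mathbf z_u,\mathbf z_{u'})/M$. The argument for Example A, with $4t<(1-2\delta)^2\gamma_0$, yields (B1)–(B3).

For a separated new observation, $\mu(\mathbf V)$ lies between $\pi_Uq$ and $q$, where $q=\delta^{|\boldsymbol\xi|}(1-\delta)^{M-|\boldsymbol\xi|}$. For fixed $B$, the event $1/B\le\ell\mu(\mathbf V)\le B$ then confines $|\boldsymbol\xi|$ to a bounded number of values, so its probability tends to zero. Off this event, $P\{N=1|\mathbf V\}\le\ell\mu(\mathbf V)e^{-(\ell-1)\mu(\mathbf V)}$ is uniformly small for large $B$. Hence $P\{N=1\}\to0$. □
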